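\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage,parskip,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{When does every equilibrium minimize the potential of a mean field game?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Minimizers of the potential of a mean field game are Nash equilibria. We ask when the converse holds. Consider first order games on $\R^d$ with quadratic Lagrangian and a terminal potential that is bounded below, lower semicontinuous and sufficiently regular. We prove that every equilibrium is a minimizer, for all initial measures and horizons, if and only if the terminal potential is midpoint convex up to a mean-preserving spread. This condition contains Lasry--Lions and displacement monotonicity, and covers games that have neither. A strict variant characterizes uniqueness. This settles a conjecture of Graber: uniqueness does not imply displacement convexity, and unconditional uniqueness of minimizers implies that of equilibria under our regularity assumption, but not for general $C^{1,1}$ potentials. Finally, for smooth first order games on the torus, potential or not, we show that equilibria can be selected continuously in the horizon and the initial measure only if they are unique.
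\end{abstract}

\maketitle

\section{Introduction}

Mean field games, which originate in the work of Lasry and Lions \cite{LL07} and of Huang, Malham\'e and Caines \cite{HMC}, describe Nash equilibria among a continuum of small players. Some of these games have a \emph{potential}, a single functional whose minimizers are equilibria. In his survey of the first order case, Graber \cite{Gr} stresses that other equilibria may exist, so that minimizing the potential acts as a selection principle. This article is about two questions raised by that point of view. When does the principle discard nothing? And can it discard something without ever producing a tie?

Let us recall the model. A population is a probability measure $\eta$ on curves $\gamma:[0,T]\to\Omega$, with time marginals $m^\eta(t)$ and with $m^\eta(0)=m_0$ given. A player who follows $\gamma$ pays
\begin{equation}\label{J}
J(\eta,\gamma)=\int_0^T\big(L(\gamma,\dot\gamma)+f(m^\eta(t),\gamma)\big)\,dt+g\big(m^\eta(T),\gamma(T)\big).
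\end{equation}
We call $\eta$ a \emph{Nash equilibrium} if $\eta$-almost every curve minimizes $J(\eta,\cdot)$ among curves with the same starting point. If $f$ and $g$ are linear derivatives of functions $F$ and $G$ of the measure, the potential is
\begin{equation}\label{cJ}
\cJ(\eta)=\int\!\!\int_0^T L(\gamma,\dot\gamma)\,dt\,d\eta(\gamma)+\int_0^TF(m^\eta(t))\,dt+G(m^\eta(T)),
\end{equation}
and its minimizers are equilibria \cite[Theorem 2.4]{Gr}. Except in Section \ref{sec:selection}, we study the \emph{reduced game} of \cite[Section 3]{Gr}, in which
\[
\Omega=\R^d,\qquad L(x,v)=\tfrac12|v|^2,\qquad f=0.
\]

\subsection{Convexity up to a spread}

Two standard hypotheses ensure that every equilibrium of the reduced game is a minimizer. One is convexity of $G$ along mixtures of measures, which amounts to Lasry--Lions monotonicity of $g$. The other is displacement convexity, meaning, as in \cite{Gr}, that $Y\mapsto G(\law Y)$ is convex on square integrable random variables. Neither implies the other. We write $G(Y)$ for $G(\law Y)$ and propose the following common generalization.

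\begin{definition}\label{def:spread}
A function $G:\sP_2(\R^d)\to\R$ is \emph{spread convex} if for all square integrable $Y_0,Y_1$ there is a random variable $N$, possibly on a larger probability space, such that
\[
\E[N\mid Y_0,Y_1]=0,\qquad \E|N|^2\le \E\Big|\frac{Y_1-Y_0}{2}\Big|^2,\qquad
G\Big(\frac{Y_0+Y_1}{2}+N\Big)\le\frac{G(Y_0)+G(Y_1)}{2}.
\]
\end{definition}

Thus midpoint convexity is required only after adding a centered noise no larger than half the chord. Displacement convexity is the choice $N=0$. Convexity along mixtures is the choice $N=\pm(Y_1-Y_0)/2$, with the sign decided by a fair coin. The definition refers neither to the horizon nor to the initial measure.

We use two hypotheses on the reduced game. Assumption \ref{as:basic} is essentially the setting of \cite[Section 3]{Gr}: $G$ is bounded below, lower semicontinuous, and $C^{1,1}$ as a function of random variables. Assumption \ref{as:hess} says that $D^2_xg(m,\cdot)$ depends continuously on $m$ in the supremum norm. Our results are the following.

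\begin{enumerate}
\item Under both assumptions, every equilibrium minimizes $\cJ$, for every $T$ and $m_0$, if and only if $G$ is spread convex (Theorem \ref{thm:main}).
\item Under both assumptions, uniqueness of equilibria for all $m_0$ and all $T\le T^*$ is equivalent to uniqueness of minimizers for the same data, and to a strict form of spread convexity (Theorem \ref{thm:unique}).
\item Both statements fail without Assumption \ref{as:hess}. There is a $C^{1,1}$ potential with exactly one minimizer for every $T$ and $m_0$, for which some data admit several equilibria (Proposition \ref{pr:C11}). The second statement also fails, for smooth data, if only long horizons are considered (Proposition \ref{pr:long}).
\item For the general game \eqref{J} on the torus, with $C^2$ data and a uniformly convex Lagrangian (Assumption \ref{as:torus}), a selection of equilibria that is continuous in $(T,m_0)\in(0,T^*]\times\sP(\T^d)$ exists only if equilibria are unique (Theorem \ref{thm:selection}). No potential is needed for this. When there is one, it follows that it cannot always select without ties, unless there is nothing to select.
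\end{enumerate}

\subsection{Connection to earlier work}

The closest result is \cite[Theorem 3.4]{Gr}. Assuming that $g(m,\cdot)$ is convex, it shows that displacement convexity of $G$, unconditional uniqueness of minimizers and unconditional uniqueness of equilibria are equivalent. Graber conjectures there that convexity of $g(m,\cdot)$ is superfluous. His proof reduces to empirical measures and uses a finite dimensional fact, related to the Bunt--Motzkin theorem on Chebyshev sets: a function with single-valued proximal maps is convex. Without convexity of $g(m,\cdot)$, players who start together may separate, and a minimizer can be unique in law without being unique as a random variable. The noise $N$ accounts for exactly this difference. The conjecture turns out to be false (Propositions \ref{pr:interaction} and \ref{pr:C11}), and Theorem \ref{thm:unique} is a corrected version.

That minimizers are equilibria is known in much generality; see also \cite{BC,HS}. The converse for convex potentials is classical; see \cite{Sa} for population games and \cite{LL07} for mean field games. Sufficient conditions for uniqueness include Lasry--Lions monotonicity \cite{LL07}, displacement monotonicity \cite{Ah,GM,GMMZ,MM}, anti-monotonicity \cite{MZ}, and monotonicity after a canonical transformation \cite{BM}. Graber and M\'esz\'aros \cite{GrM} give two more, stated in terms of the best response map, and predict that others remain to be found. We know of no earlier necessary and sufficient condition on $G$ that allows nonconvex $g(m,\cdot)$. Selection of minimizers by vanishing noise or by $N$-player limits is proved for particular models in \cite{CeD,CeDi}.

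Our tools have familiar sources. Mean-preserving spreads come from \cite{St,RS}. Lemma \ref{lem:dual} uses the Legendre transform on Wasserstein space, studied in \cite{PS}; for the link between the underlying pairing and convex order, see \cite{WZ}. Mixing measures with a common center of mass, as in Proposition \ref{pr:interaction}, is a known device for interaction energies \cite{Lo}. It is also well known that a Lipschitz decoupling field forces uniqueness of equilibria \cite{CD}; see \cite{BLL} for Lipschitz solutions of the master equation. Theorem \ref{thm:selection} requires only continuity, and no consistency in time. Its topological viewpoint is that of Kohlberg and Mertens \cite{KM}, who vary the payoffs of a finite game where we vary only the initial data.

Section \ref{sec:main} contains the characterization and examples. Uniqueness and the counterexamples occupy Section \ref{sec:unique}. Section \ref{sec:selection}, which can be read independently, treats continuous selections.

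\section{Equilibria that minimize the potential}\label{sec:main}

\subsection{Preliminaries}

Random variables are $\R^d$-valued and square integrable, with $\ip XY=\E[X\cdot Y]$ and $\|X\|^2=\ip XX$. Only joint laws matter, so we enlarge the probability space whenever convenient. The space $\sP_2(\R^d)$ carries the Wasserstein distance $W_2$. We set
\[
M(\nu)=\frac12\int|y|^2\,d\nu(y),\qquad M(Y)=\tfrac12\|Y\|^2.
\]
A function $g$ is a \emph{linear derivative} of $G$ if $\frac{d}{ds}G(m+s(m'-m))|_{s=0^+}=\int g(m,\cdot)\,d(m'-m)$ for all $m,m'\in\sP_2(\R^d)$.

We call $\rho\in\sP_2(\R^d)$ a \emph{spread} of $\nu$, and write $\rho\succeq\nu$, if $\int\psi\,d\rho\ge\int\psi\,d\nu$ for all convex $\psi:\R^d\to\R$. By approximation it suffices to test Lipschitz convex functions of class $C^1$. Strassen's theorem \cite{St} states that $\rho\succeq\nu$ if and only if $\rho=\int k(y,\cdot)\,d\nu(y)$ for a probability kernel $k(y,\cdot)$ with mean $y$. Hence, if $\rho\succeq\law Y$, we can construct $Z$ with law $\rho$ whose conditional mean is $Y$, given $Y$ and any finitely many variables already constructed. In that case
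\begin{equation}\label{eq:pyth}
\|Z-Y\|^2=2\big(M(Z)-M(Y)\big).
\end{equation}

For a pair $Y_0,Y_1$ we write
\[
Y_{1/2}=\frac{Y_0+Y_1}2,\quad \Delta=\frac{Y_1-Y_0}2,\quad \bar M=\frac{M(Y_0)+M(Y_1)}2,\quad \bar G=\frac{G(Y_0)+G(Y_1)}2.
\]
Since $\bar M=M(Y_{1/2})+\frac12\|\Delta\|^2$, the function $G$ is spread convex if and only if for every pair there is a measure $\rho$ with
\begin{equation}\label{eq:spread}
\rho\succeq\law Y_{1/2},\qquad M(\rho)\le\bar M,\qquad G(\rho)\le\bar G.
\end{equation}

\subsection{Assumptions}

\begin{assumption}\label{as:basic}
The function $G:\sP_2(\R^d)\to\R$ is bounded below, and it is lower semicontinuous along narrowly convergent sequences with bounded second moments. It has a linear derivative $g$ such that $g$ and $D_xg$ are continuous on $\sP_2(\R^d)\times\R^d$ and $D_xg(m,\cdot)$ is Lipschitz, uniformly in $m$. The map $Y\mapsto G(Y)$ is Fr\'echet differentiable on $L^2$, with Lipschitz gradient $Y\mapsto D_xg(\law Y,Y)$.
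\end{assumption}

\begin{assumption}\label{as:hess}
For every $\nu\in\sP_2(\R^d)$, we have $\Lip\big(D_xg(m,\cdot)-D_xg(\nu,\cdot)\big)\to0$ as $W_2(m,\nu)\to0$.
\end{assumption}

Assumption \ref{as:basic} is in force in Sections \ref{sec:main} and \ref{sec:unique} whenever we speak of the game, and initial measures belong to $\sP_2(\R^d)$. Assumption \ref{as:hess} will be invoked explicitly.

We will often use the following compactness property. If $\law Y=\nu$ and $\sup_n\|V_n\|<\infty$, then a subsequence of $(Y,V_n)$ converges in law to some $(Y,V)$, and along it
\begin{equation}\label{eq:compact}
G(V)\le\liminf G(V_n),\qquad M(V)\le\liminf M(V_n),\qquad \ip{\xi(Y)}{V_n}\to\ip{\xi(Y)}{V}
\end{equation}
for every $\xi\in L^2(\nu;\R^d)$. The last limit follows from uniform integrability when $\xi$ is bounded and continuous, and by density in general. Likewise the convex sets $\{\rho\succeq\nu: M(\rho)\le a\}$ are narrowly compact.

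By Jensen's inequality, equilibria and minimizers of the reduced game are concentrated on segments traversed at constant speed. We identify them with the joint law of the initial and final positions $(X,Y)$, and uniqueness always refers to this law. Put $\lambda=1/T$ and
\[
\Phi_\lambda=G+\lambda M,\qquad \phi_{\lambda,\nu}(y)=g(\nu,y)+\tfrac\lambda2|y|^2.
\]
The potential becomes
\begin{equation}\label{eq:K}
\cK(X,Y)=\tfrac\lambda2\|X-Y\|^2+G(Y)=\Phi_\lambda(Y)-\lambda\ip XY+\lambda M(X).
\end{equation}
Hence $(X,Y)$ is a minimizer if and only if
\begin{equation}\label{eq:min}
\Phi_\lambda(V)\ge\Phi_\lambda(Y)+\lambda\ip X{V-Y}\qquad\text{for all }V.
\end{equation}
For $\lambda\ge0$, call $\nu$ \emph{$\lambda$-sustainable} if for $\nu$-a.e.~$y$
\begin{equation}\label{eq:sust}
\phi_{\lambda,\nu}(z)\ge\phi_{\lambda,\nu}(y)+D\phi_{\lambda,\nu}(y)\cdot(z-y)\qquad\text{for all }z\in\R^d.
\end{equation}
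This property is preserved when $\lambda$ increases.

\begin{lemma}\label{lem:basic}
Let $\nu=\law Y$. The pair $(X,Y)$ is an equilibrium with horizon $1/\lambda$ if and only if $\nu$ is $\lambda$-sustainable and $\lambda X=D\phi_{\lambda,\nu}(Y)$. Moreover, minimizers exist for every $T$ and $m_0$, and they are equilibria.
\end{lemma}

\begin{proof}
Write $\phi=\phi_{\lambda,\nu}$. Equilibrium means that almost surely $Y$ minimizes the $C^1$ function $z\mapsto\phi(z)-\lambda X\cdot z$, which gives the first claim. Existence of minimizers follows from \eqref{eq:K}, the lower bound on $G$, and \eqref{eq:compact}.

The last claim is a case of \cite[Theorem 2.4]{Gr}. Here one can also mix the law of a minimizer $(X,Y)$ with a small multiple of the law of $(X,V)$, which yields $\E[\phi(V)-\lambda X\cdot V]\ge\E[\phi(Y)-\lambda X\cdot Y]$. For $z\in\mathbb Q^d$, take $V=z$ on the event that $z$ is strictly better than $Y$, and $V=Y$ elsewhere. This event must be null.
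\end{proof}

Assumption \ref{as:hess} enters only through the next estimate. It says that $G$ can be linearized along a spread with an error that is small compared with the added variance.

\begin{lemma}\label{lem:expand}
Let Assumption \ref{as:hess} hold and let $\law Y=\nu$. There is a nondecreasing $\omega:[0,\infty)\to[0,\infty]$, with $\omega(r)\to0$ as $r\to0$, such that for every $V$
\[
\big|G(V)-G(Y)-\E[g(\nu,V)-g(\nu,Y)]\big|\le\omega(\|V-Y\|)\Big(\big\|\E[V-Y\mid Y]\big\|+\|V-Y\|^2\Big).
\]
\end{lemma}

\begin{proof}
Let $\psi_m=g(m,\cdot)-g(\nu,\cdot)$ and
\[
\omega(r)=\sup\big\{\|D\psi_m\|_{L^2(\nu)}+\Lip(D\psi_m):W_2(m,\nu)\le r\big\}.
\]
Since $|D\psi_m(y)|\le|D\psi_m(0)|+\Lip(D\psi_m)|y|$, we have $\omega(r)\to0$ as $r\to 0$. The measures $\nu_s=(1-s)\nu+s\law V$ satisfy $W_2(\nu_s,\nu)\le\|V-Y\|$, and the quantity to be estimated is $\int_0^1\E[\psi_{\nu_s}(V)-\psi_{\nu_s}(Y)]\,ds$. Expand $\psi_{\nu_s}$ to first order at $Y$, and condition on $Y$ in the linear term.
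\end{proof}

\subsection{The characterization}

\begin{theorem}\label{thm:main}
For the reduced game under Assumptions \ref{as:basic} and \ref{as:hess}, the following are equivalent.
\begin{enumerate}
\item For every $T>0$ and $m_0\in\sP_2(\R^d)$, every Nash equilibrium minimizes $\cJ$.
\item $G$ is spread convex.
\end{enumerate}
The implication from (1) to (2) does not require Assumption \ref{as:hess}.
\end{theorem}

For necessity, the idea is to look for the best $\rho$ in \eqref{eq:spread}. It turns out to be the final distribution of an equilibrium, whose horizon is the reciprocal of the Lagrange multiplier for the moment constraint.

\begin{proof}
\emph{(1) implies (2).} Fix $Y_0,Y_1$, and put $Y=Y_{1/2}$ and $\nu=\law Y$. If $Y_0=Y_1$ a.s., then $\rho=\nu$ satisfies \eqref{eq:spread}. Otherwise $\bar M>M(\nu)$. By compactness, $G$ has a minimizer $\rho$ on $\{\rho'\succeq\nu:M(\rho')\le\bar M\}$. We must show that $G(\rho)\le\bar G$.

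\emph{Step 1: the multiplier.} For $a\ge M(\nu)$ let
\[
h(a)=\inf\Big\{\int g(\rho,\cdot)\,d\rho':\ \rho'\succeq\nu,\ M(\rho')\le a\Big\}.
\]
This function is finite, convex and nonincreasing, so it has a subgradient $-\lambda\le0$ at the interior point $\bar M$. Differentiating $G$ along mixtures gives $h(\bar M)=\int g(\rho,\cdot)\,d\rho$. Therefore
\[
\int g(\rho,\cdot)\,d\rho'\ge\int g(\rho,\cdot)\,d\rho-\lambda\big(M(\rho')-\bar M\big)\qquad\text{for all }\rho'\succeq\nu.
\]
Taking $\rho'=\rho$ shows that
\begin{equation}\label{eq:slack}
\lambda M(\rho)=\lambda\bar M.
\end{equation}
Let $\phi=\phi_{\lambda,\rho}$, and let $Z$ have law $\rho$ with $\E[Z\mid Y_0,Y_1]=Y$. We have proved that
\begin{equation}\label{eq:linmin}
\E\phi(Z')\ge\E\phi(Z)\qquad\text{whenever }\E[Z'\mid Y]=Y.
\end{equation}

\emph{Step 2: two variations.} The variable $Z'=Z+t(Y-Z)$ is admissible in \eqref{eq:linmin} for every real $t$. Differentiating at $t=0$ gives
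\begin{equation}\label{eq:orth}
\ip{D\phi(Z)}{Y-Z}=0.
\end{equation}
Next fix $z\in\mathbb Q^d$, and let $B=\phi(z)-\phi(Z)-D\phi(Z)\cdot(z-Z)$. On the event $\{B<0\}$, use an independent coin to set $Z'=z$ with probability $\varepsilon$, and $Z'=Z-\frac{\varepsilon}{1-\varepsilon}(z-Z)$ otherwise. Off this event set $Z'=Z$. Then $\E[Z'\mid Y,Z]=Z$, so $Z'$ is admissible. As $D\phi$ is Lipschitz,
\[
0\le\E\phi(Z')-\E\phi(Z)=\varepsilon\,\E\big[B\mathbf 1_{\{B<0\}}\big]+O(\varepsilon^2).
\]
Thus $B\ge0$ a.s. Since $z\in\mathbb Q^d$ was arbitrary, $\rho$ is $\lambda$-sustainable.

\emph{Step 3: use of the hypothesis.} For every $\kappa>\lambda$, Lemma \ref{lem:basic} shows that $(\kappa^{-1}D\phi_{\kappa,\rho}(Z),Z)$ is an equilibrium with horizon $1/\kappa$. By (1) it is a minimizer. Apply \eqref{eq:min} with $V=Y_i$ and let $\kappa\downarrow\lambda$, which also covers the case $\lambda=0$. We obtain
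\[
\Phi_\lambda(Y_i)\ge\Phi_\lambda(\rho)+\ip{D\phi(Z)}{Y_i-Z},\qquad i=0,1.
\]
Averaging and using \eqref{eq:orth}, we get $\bar G+\lambda\bar M\ge G(\rho)+\lambda M(\rho)$. By \eqref{eq:slack}, $G(\rho)\le\bar G$.

\emph{(2) implies (1).} Let $(X,Y)$ be an equilibrium with horizon $1/\lambda$, let $\nu=\law Y$, and let $V$ be any competitor. Set $V_0=V$. Given $V_n$, apply \eqref{eq:spread} to the pair $(Y,V_n)$, and realize the resulting measure as the law of a variable $V_{n+1}$ with
\[
\E[V_{n+1}\mid X,Y,V_0,\dots,V_n]=\tfrac12(Y+V_n).
\]
With $\theta=2^{-n}$, induction gives $\E[V_n\mid X,Y,V]=(1-\theta)Y+\theta V$ and
\[
M(V_n)\le(1-\theta)M(Y)+\theta M(V),\qquad G(V_n)\le(1-\theta)G(Y)+\theta G(V).
\]
Expanding the squares, we deduce
\begin{equation}\label{eq:iter}
\|V_n-Y\|^2\le\theta\|V-Y\|^2,\qquad \cK(X,V_n)-\cK(X,Y)\le\theta\big(\cK(X,V)-\cK(X,Y)\big).
\end{equation}
Also $\|\E[V_n-Y\mid Y]\|\le\theta\|V-Y\|$. Hence, by Lemma \ref{lem:expand},
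\[
\cK(X,V_n)-\cK(X,Y)=\E\Big[\tfrac\lambda2|X-V_n|^2+g(\nu,V_n)-\tfrac\lambda2|X-Y|^2-g(\nu,Y)\Big]+o(\theta).
\]
The expectation is nonnegative because $(X,Y)$ is an equilibrium. Dividing the second inequality in \eqref{eq:iter} by $\theta$ and letting $n\to\infty$ gives $\cK(X,V)\ge\cK(X,Y)$.
\end{proof}

\subsection{Which potentials are spread convex?}

Each rule for choosing the noise produces a class of examples.

\begin{proposition}\label{pr:classes}
Each of the following conditions implies that $G$ is spread convex.
\begin{enumerate}
\item[(a)] $G$ is displacement convex.
\item[(b)] $G$ is convex along mixtures.
\item[(c)] $G(Y)=\Psi\big(\E Y,\law(Y-\E Y)\big)$, where $\Psi$ is jointly convex, measures being combined by mixing.
\item[(d)] $G(Y)=\Psi(\E Y,|Y|^2)$, where $\Psi(c,B)$ is jointly convex in the vector $c$ and the nonnegative integrable random variable $B$, and depends on $B$ only through its law.
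\end{enumerate}
\end{proposition}

\begin{proof}
Let $\epsilon$ be an independent fair sign. In \eqref{eq:spread} take $\rho=\law Z$, where $Z=Y_{1/2}$ in case (a), $Z=Y_{1/2}+\epsilon\Delta$ in case (b), and
\begin{equation}\label{eq:centered}
Z=Y_{1/2}+\epsilon(\Delta-\E\Delta)
\end{equation}
in case (c). In the last case $\law(Z-\E Z)$ is the even mixture of the two centered laws. In case (d), note that $Y_{1/2}$ lies in the closed ball about $0$ of squared radius $\frac12(|Y_0|^2+|Y_1|^2)$. It is therefore a convex combination of the endpoints of a diameter, and we may choose $Z$ with
\begin{equation}\label{eq:radial}
\E[Z\mid Y_0,Y_1]=Y_{1/2},\qquad |Z|^2=\tfrac12\big(|Y_0|^2+|Y_1|^2\big).
\end{equation}
In all four cases $M(Z)\le\bar M$ and $G(Z)\le\bar G$.
\end{proof}

If $g(m,\cdot)$ is convex for every $m$, then integrating the linear derivative shows that $G(\rho)\ge G(\nu)$ whenever $\rho\succeq\nu$. Noise is then useless, and spread convexity reduces to displacement convexity, in agreement with \cite[Theorem 3.4]{Gr}.

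Like the two classical conditions, spread convexity passes from the terminal potential to the value function $U(T,m_0)=\min\cJ$.

\begin{proposition}
If $G$ satisfies Assumption \ref{as:basic} and is spread convex, then $U(T,\cdot)$ is spread convex for every $T>0$.
\end{proposition}

\begin{proof}
Given $X_0,X_1$, choose $Y_i$ so that $(X_i,Y_i)$ is a minimizer. Let $a=\frac12\|X_1-X_0\|$ and $b=\frac12\|Y_1-Y_0\|$. Take a noise $N$ for the pair $(Y_0,Y_1)$, centered given all four variables. Let $\theta=\min(1,a/b)$, with $\theta=1$ if $b=0$. Then $\|\theta N\|\le a$, and
\[
\|(X_{1/2}+\theta N)-(Y_{1/2}+N)\|^2\le\|X_{1/2}-Y_{1/2}\|^2+(b-a)_+^2\le\tfrac12\|X_0-Y_0\|^2+\tfrac12\|X_1-Y_1\|^2,
\]
by the triangle inequality and the parallelogram law. Using $Y_{1/2}+N$ as a competitor gives $U(T,X_{1/2}+\theta N)\le\frac12U(T,X_0)+\frac12U(T,X_1)$.
\end{proof}

\section{Uniqueness of minimizers and of equilibria}\label{sec:unique}

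\subsection{A necessary and sufficient condition}

For $\lambda>0$ consider the following strict variant of spread convexity.
\begin{itemize}
\item[$(S_\lambda)$] Whenever $Y_0$ and $Y_1$ have different laws, there is $\rho\succeq\law Y_{1/2}$ with $\Phi_\lambda(\rho)<\bar G+\lambda\bar M$.
\end{itemize}
It holds for every $\lambda$ if, for such pairs, \eqref{eq:spread} can be achieved with $M(\rho)<\bar M$ or $G(\rho)<\bar G$.

\begin{theorem}\label{thm:unique}
Let $T^*>0$. For the reduced game under Assumptions \ref{as:basic} and \ref{as:hess}, the following are equivalent.
\begin{enumerate}
\item $(S_{1/T})$ holds for every $T\in(0,T^*]$.
\item For every $T\in(0,T^*]$ and every $m_0$, the potential has a unique minimizer.
\item For every $T\in(0,T^*]$ and every $m_0$, there is a unique Nash equilibrium.
\end{enumerate}
The equivalence of (1) and (2) holds for each $T$ separately, and without Assumption \ref{as:hess}.
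\end{theorem}

The following lemma takes the place of the finite dimensional convexity argument in \cite{Gr}.

\begin{lemma}\label{lem:dual}
Suppose that, for the horizon $1/\lambda$, the minimizer is unique for every $m_0$. Let $\law Y=\nu$. Then there are $\rho\succeq\nu$ and $p\in L^2(\nu;\R^d)$ such that
\begin{equation}\label{eq:dual}
\Phi_\lambda(V)\ge\Phi_\lambda(\rho)+\ip{p(Y)}{V-Y}\qquad\text{for all }V,
\end{equation}
with equality only if $\law V=\rho$. In particular, $\rho$ is the only minimizer of $\Phi_\lambda$ among the spreads of $\nu$.
\end{lemma}

\begin{proof}
For $p\in L^2(\nu;\R^d)$ define
\[
\mathcal D(p)=\inf_V\big\{\Phi_\lambda(V)+\ip{p(Y)}{Y-V}\big\},
\]
where $V$ ranges over all random variables coupled with $Y$. The infimum is attained, by \eqref{eq:compact} and the bound $\Phi_\lambda\ge\lambda M-C$. The function $\mathcal D$ is concave and upper semicontinuous. Since $\Phi_\lambda(V)\le C(1+\|V\|^2)$, the choice $V=Y+\varepsilon p(Y)$ with a small fixed $\varepsilon$ shows that $\mathcal D(p)\to-\infty$ as $\|p\|_{L^2(\nu)}\to\infty$. Hence $\mathcal D$ has a maximizer $p$.

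Call $V$ \emph{optimal} if it attains $\mathcal D(p)$. By \eqref{eq:K}, $(p(Y)/\lambda,V)$ is then a minimizer of the potential. By hypothesis, all optimal $V$ have the same law $\rho$, although their couplings with $Y$ may differ.

We claim that for every $\xi\in L^2(\nu;\R^d)$ some optimal $V$ satisfies
\begin{equation}\label{eq:danskin}
\ip{\xi(Y)}{V-Y}\ge0.
\end{equation}
Indeed, let $V_\varepsilon$ attain $\mathcal D(p+\varepsilon\xi)$ for $\varepsilon\in(0,1)$. Then
\[
\mathcal D(p)\ge\Phi_\lambda(V_\varepsilon)+\ip{(p+\varepsilon\xi)(Y)}{Y-V_\varepsilon}\ge \mathcal D(p)+\varepsilon\ip{\xi(Y)}{Y-V_\varepsilon}.
\]
So $V_\varepsilon$ satisfies \eqref{eq:danskin}, and the first inequality bounds $\|V_\varepsilon\|$. By \eqref{eq:compact}, a limit as $\varepsilon\to0$ is optimal and satisfies \eqref{eq:danskin}.

Apply the claim with $\xi=D\psi$, where $\psi$ is convex, Lipschitz and $C^1$. It gives
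\[
\int\psi\,d\rho=\E\psi(V)\ge\E\psi(Y)+\ip{D\psi(Y)}{V-Y}\ge\int\psi\,d\nu,
\]
so $\rho\succeq\nu$. With $\xi=-p$ the claim gives $\mathcal D(p)\ge\Phi_\lambda(\rho)$, which is \eqref{eq:dual}. If equality holds in \eqref{eq:dual}, then $V$ is optimal and has law $\rho$. The last statement follows by taking $V$ with $\E[V\mid Y]=Y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Assume $(S_\lambda)$, and let $(X,Y_0)$ and $(X,Y_1)$ be minimizers with horizon $1/\lambda$, glued along $X$. Suppose that $Y_0$ and $Y_1$ have different laws. Take $Z$ with the law given by $(S_\lambda)$ and with $\E[Z\mid X,Y_0,Y_1]=Y_{1/2}$. By \eqref{eq:K}, $\cK(X,Z)$ is smaller than the minimum, which is absurd. So $Y_0$ and $Y_1$ have the same law $\nu$. By Lemma \ref{lem:basic}, $\lambda X=D\phi_{\lambda,\nu}(Y_i)$, and the two joint laws agree.

Conversely, if minimizers with horizon $1/\lambda$ are unique, apply Lemma \ref{lem:dual} to $Y_{1/2}$ and average \eqref{eq:dual} over $V=Y_0,Y_1$. If the two laws differ, one of the two inequalities is strict. This proves $(S_\lambda)$.

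By Lemma \ref{lem:basic}, (3) implies (2). It remains to assume (2) and to show that an equilibrium $(X,Y)$ with horizon $1/\lambda\le T^*$ is a minimizer. Let $\nu=\law Y$. For $\kappa\ge\lambda$, let $\rho_\kappa$ be the unique minimizer of $\Phi_\kappa$ among the spreads of $\nu$, and put $a(\kappa)=M(\rho_\kappa)-M(\nu)$. By \eqref{eq:pyth}, $a(\kappa)\ge0$, with equality only if $\rho_\kappa=\nu$. Comparison with $\nu$ gives
\begin{equation}\label{eq:compare}
G(\rho_\kappa)-G(\nu)\le-\kappa\,a(\kappa),
\end{equation}
and in particular $a(\kappa)\le C/\kappa$.

The function $a$ is continuous on $[\lambda,\infty)$. To see this, let $\kappa_n\to\kappa$, and pass to a subsequence along which $\rho_{\kappa_n}$ converges narrowly to some $\rho\succeq\nu$. Then
\[
\Phi_\kappa(\rho)\le\liminf\Phi_{\kappa_n}(\rho_{\kappa_n})\le\limsup\Phi_{\kappa_n}(\rho_{\kappa_n})\le\lim\Phi_{\kappa_n}(\rho_\kappa)=\Phi_\kappa(\rho_\kappa).
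\]
Thus $\rho=\rho_\kappa$ and $\Phi_\kappa(\rho_{\kappa_n})\to\Phi_\kappa(\rho_\kappa)$. Both summands $G$ and $\kappa M$ are lower semicontinuous, so each of them converges.

Now let $Z$ have law $\rho_\kappa$ with $\E[Z\mid Y]=Y$. As $\nu$ is $\lambda$-sustainable, \eqref{eq:sust} gives $\E[g(\nu,Z)-g(\nu,Y)]\ge-\lambda a(\kappa)$. By Lemma \ref{lem:expand} and \eqref{eq:pyth},
\[
G(\rho_\kappa)-G(\nu)\ge-\Big(\lambda+2\omega\big(\sqrt{2a(\kappa)}\big)\Big)a(\kappa).
\]
Together with \eqref{eq:compare}, this leaves the alternative
\[
a(\kappa)=0\qquad\text{or}\qquad 2\omega\big(\sqrt{2a(\kappa)}\big)\ge\kappa-\lambda.
\]
Since $a(\kappa)\le C/\kappa$, the zero set of $a$ in $(\lambda,\infty)$ contains all large $\kappa$. It is closed by continuity, and open by continuity and the alternative. Hence $a\equiv0$, and $\rho_\lambda=\nu$.

Inequality \eqref{eq:dual} now says that $V\mapsto\Phi_\lambda(V)-\ip{p(Y)}V$ is minimal at $Y$. Differentiating gives $p(Y)=D\phi_{\lambda,\nu}(Y)=\lambda X$. So \eqref{eq:min} holds, and $(X,Y)$ is a minimizer.
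\end{proof}

\subsection{Counterexamples}

We first show that uniqueness does not require either of the classical monotonicity conditions. In the example, players repel each other at short range and attract each other at long range.

\begin{proposition}\label{pr:interaction}
Let $G(m)=\iint w(x-y)\,dm(x)\,dm(y)$, where $w(x)=\alpha|x|^2+\beta e^{-|x|^2}$ and $0<\alpha<\beta$. Then Assumptions \ref{as:basic} and \ref{as:hess} hold, $G$ is spread convex, and the equilibrium is unique for every $T$ and $m_0$. However, $G$ is neither displacement convex nor convex along mixtures.
\end{proposition}

\begin{proof}
Here $g(m,\cdot)=2w*m$, and the assumptions hold because $w\ge0$ and $D^2w$ is bounded and Lipschitz. Take $Z$ as in \eqref{eq:centered}, and let $\sigma$ be the difference of the centered laws of $Y_1$ and $Y_0$. Since $\sigma$ has zero mass and zero mean, $\iint|x-y|^2\,d\sigma\,d\sigma=0$. Therefore
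\[
M(Z)=\bar M-\tfrac12|\E\Delta|^2,\qquad G(Z)=\bar G-\frac\beta4\iint e^{-|x-y|^2}\,d\sigma(x)\,d\sigma(y).
\]
The Gaussian kernel is strictly positive definite, so \eqref{eq:spread} holds. If the laws of $Y_0$ and $Y_1$ differ, then $\E\Delta\ne0$ or $\sigma\ne0$. Hence $(S_\lambda)$ holds for all $\lambda$, and Theorem \ref{thm:unique} gives uniqueness.

Every Dirac mass has $G=\beta$, while $G(\frac12\delta_x+\frac12\delta_{-x})=\frac12(\beta+w(2x))$. For large $|x|$ this exceeds $\beta$, which rules out convexity along mixtures. For small $x\neq0$ it is less than $\beta$. Taking $Y_0=\epsilon x$ and $Y_1=-\epsilon x$, with $\epsilon$ a fair sign, then rules out displacement convexity.
\end{proof}

The case $\alpha=0$, in which $G$ is strictly convex along mixtures, already contradicts the conjectured necessity of displacement convexity. One might still expect the other part of the conjecture, the equivalence of (2) and (3) in Theorem \ref{thm:unique}, to hold under Assumption \ref{as:basic} alone. It does not.

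\begin{proposition}\label{pr:C11}
Let $d=1$, let $k(s,b)=-sb/(s+b)$ for $s,b\ge0$, with $k(0,0)=0$, and let
\begin{equation}\label{eq:C11}
G(Y)=\tfrac12(\E Y)^2+\min_{0\le s\le1}\Big\{\frac s4+\frac{s^2}2+\E\,k(s,Y^2)\Big\}.
\end{equation}
Then $G$ satisfies Assumption \ref{as:basic} and is spread convex, and the potential has a unique minimizer for every $T$ and $m_0$. Yet for $m_0=\delta_0$ and $T\ge5$ there is an equilibrium that is not a minimizer.
\end{proposition}

\begin{proof}
\emph{Regularity.} The function $k(s,b)=\frac{b^2}{s+b}-b$ is continuous and jointly convex, it is $1$-Lipschitz in $s$, and $-s\le k\le0$. So the minimum in \eqref{eq:C11} is attained at a unique point $s(m)$, where $m=\law Y$. Both $s(m)$ and the minimum value are narrowly continuous in $m$. It follows that $G$ is bounded below and has the required semicontinuity. By the envelope theorem, a linear derivative is
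\[
g(m,y)=y\int z\,dm(z)+k(s(m),y^2).
\]
For $s>0$ we have $k(s,y^2)=s\,\chi(y/\sqrt s)$ with $\chi(u)=(1+u^2)^{-1}-1$, where $|\chi'|\le1$ and $|\chi''|\le2$. For $s=0$ the function vanishes. Hence $g$ and $D_xg$ are continuous, and $D_xg(m,\cdot)$ is $2$-Lipschitz. Freezing $s=s(m)$ gives
\[
G(V)\le G(Y)+\ip{D_xg(m,Y)}{V-Y}+\tfrac32\|V-Y\|^2,
\]
so $G$ is semiconcave on $L^2$. Moreover $k(s,y^2)+y^2=y^4/(s+y^2)$ is jointly convex in $(s,y)$, because $b^2/(s+b)$ is jointly convex and increasing in $b$. Thus $G(Y)+\|Y\|^2$ is convex. A continuous function on a Hilbert space that is both semiconcave and semiconvex is $C^{1,1}$ \cite{LL86}, and the last display identifies the gradient.

\emph{Spread convexity.} Let $s_i=s(\law Y_i)$, take $Z$ as in \eqref{eq:radial}, and use $s=(s_0+s_1)/2$ in \eqref{eq:C11}. By convexity of $k$,
\begin{equation}\label{eq:gap}
M(Z)=\bar M,\qquad G(Z)\le\bar G-\tfrac18(s_1-s_0)^2-\tfrac18(\E Y_1-\E Y_0)^2.
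\end{equation}

\emph{Uniqueness of the minimizer.} Let $(X,Y_0)$ and $(X,Y_1)$ be minimizers, and choose $Z$ as above with $\E[Z\mid X,Y_0,Y_1]=Y_{1/2}$. By \eqref{eq:K} and \eqref{eq:gap}, $s_0=s_1=:s$ and $\E Y_0=\E Y_1=:c$. Both minimizers are equilibria. In both, therefore, a player starting at $x$ minimizes
\[
y\mapsto\tfrac\lambda2y^2+k(s,y^2)-qy,\qquad q=\lambda x-c.
\]
A best response satisfies $qy\ge0$, and $b=y^2$ minimizes $\frac\lambda2b+k(s,b)-|q|\sqrt b$ over $b\ge0$. This function is strictly convex unless $s=q=0$, in which case it is strictly increasing. So $b$ is unique. The best response is thus unique for $x\ne c/\lambda$, while at $x=c/\lambda$ the best responses are $\pm r$ for a single $r\ge0$. If $r>0$ and $m_0$ has an atom at $c/\lambda$, the condition $\E Y_i=c$ determines how the atom is divided. Hence the two minimizers have the same law.

\emph{A second equilibrium.} We have $s(\delta_0)=0$, so $g(\delta_0,\cdot)=0$. For $m_0=\delta_0$, staying at the origin is therefore an equilibrium for every $T$, with potential $0$. If $Y$ is a fair sign, the choice $s=\frac14$ gives $G(Y)\le\frac3{32}-\frac15<-\frac1{10}$. Hence $\cK(0,Y)<0$ for $T\ge5$.
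\end{proof}

In this example $g(m,\cdot)$ is smooth for every $m$. Assumption \ref{as:hess} fails because $D_x^2g(m,0)$ jumps from $0$ to $-2$ when $s(m)$ becomes positive.

The last example shows that the shorter horizons cannot be omitted from Theorem \ref{thm:unique}, even for smooth data.

\begin{proposition}\label{pr:long}
Let $d=1$ and $G(Y)=\frac12(\E Y)^2+h(\E e^{-Y^2})$, where $h$ is smooth and nondecreasing on $[0,1]$, $h(a)=a$ for $a\le\frac12$, and $h'(1)=0$. Then Assumptions \ref{as:basic} and \ref{as:hess} hold. For every $T\ge20$ the minimizer is unique for every $m_0$, but $m_0=\delta_0$ admits at least two equilibria.
\end{proposition}

\begin{proof}
The assumptions follow from the formula $g(\law Y,y)=y\,\E Y+h'(\E e^{-Y^2})e^{-y^2}$. Fix $X$. Let $c^*$ minimize $\frac\lambda2(\E X-c)^2+\frac12c^2$, with minimum value $e^*$. Every $Y$ satisfies $\cK(X,Y)\ge e^*+h(\E e^{-Y^2})$. Put $X'=X-\E X+c^*$ and $V=X'+4\epsilon\mathbf 1_{\{|X'|<2\}}$, with $\epsilon$ an independent fair sign. Then $|V|\ge2$ and $\E V=c^*$, so for $\lambda\le1/20$
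\[
\cK(X,V)\le e^*+8\lambda+e^{-4}<e^*+\tfrac12.
\]
Thus every minimizer has $\E e^{-Y^2}<\frac12$.

Given two minimizers, the variable $Z$ of \eqref{eq:radial} has $M(Z)=\bar M$ and $G(Z)\le\bar G-\frac18(\E Y_1-\E Y_0)^2$, because $b\mapsto e^{-b}$ is convex. So they have a common mean $c$ and a common terminal cost $cy+e^{-y^2}$. They coincide by the argument in the previous proof, with $e^{-b}$ in place of $k(s,b)$.

Finally, $g(\delta_0,\cdot)=0$, so staying at the origin is an equilibrium for $m_0=\delta_0$. It has $\E e^{-Y^2}=1$ and is not the minimizer.
\end{proof}

By Theorem \ref{thm:unique}, this potential has two minimizers for some $m_0$ and some $T<20$. Ties between minimizers can therefore occur and then disappear altogether as the horizon grows.

\section{Continuous selection of equilibria}\label{sec:selection}

The implication from (2) to (3) in Theorem \ref{thm:unique} has a topological counterpart, which needs neither a potential nor a quadratic Lagrangian. We return to the general cost \eqref{J}.

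\subsection{Assumptions and statement}

\begin{assumption}\label{as:torus}
The state space is $\T^d$. The Lagrangian is $C^2$, with $C^{-1}I\le D^2_{vv}L\le CI$ and $|D_xL|\le C(1+|v|^2)$. The maps $m\mapsto f(m,\cdot)$ and $m\mapsto g(m,\cdot)$ are continuous from $\sP(\T^d)$ to $C^2(\T^d)$, and $\|D_xf(m,\cdot)-D_xf(m',\cdot)\|_\infty\le CW_2(m,m')$.
\end{assumption}

\begin{theorem}\label{thm:selection}
Let Assumption \ref{as:torus} hold and let $T^*>0$. Suppose that an equilibrium has been chosen for each $(T,m_0)\in(0,T^*]\times\sP(\T^d)$, in such a way that its final distribution $\sigma(T,m_0)$ is continuous in $(T,m_0)$. Then for all these data the chosen equilibrium is the only one.
\end{theorem}

We will use invariance of domain in the following form \cite{Nu}; see also \cite[Section 9]{De}. Let $O$ be a bounded open subset of a Banach space $E$. Let $S:O\to E$ be continuous, and suppose that $\alpha(S(A))\le k\,\alpha(A)$ for some $k<1$ and all $A\subset O$. Here $\alpha(A)$ is the infimum of the numbers $r$ such that $A$ has a finite cover by sets of diameter at most $r$. If $\mathrm{id}+S$ is injective, then its image is open.

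\subsection{Characteristics}

We lift curves to $\R^d$ and read them backward from the final time, setting $\xi(s)=\gamma(T-s)$. Let $H(x,p)=\sup_v\{-p\cdot v-L(x,v)\}$, which is $C^2$. For $\nu\in\sP(\T^d)$, let $\xi_\nu(s,y)$, $0\le s\le T^*$, solve
\begin{equation}\label{eq:char}
\begin{gathered}
\dot\xi=D_pH(\xi,p),\qquad \dot p=-D_xH(\xi,p)+D_xf(m_\nu(s),\xi),\\
\xi(0)=y,\qquad p(0)=D_xg(\nu,y),\qquad m_\nu(s)=\xi_\nu(s,\cdot)\sharp\nu.
\end{gathered}
\end{equation}
Along solutions $\frac d{ds}H(\xi,p)=D_pH\cdot D_xf$, so momenta and velocities are bounded a priori, uniformly in $\nu$ and $y$. Picard iteration in the supremum norm then gives a unique solution. By Gronwall's inequality, applied to \eqref{eq:char} and to its linearization in $y$, the functions $\xi_\nu$, $\partial_s\xi_\nu$ and $D_y\xi_\nu$ are jointly continuous in $(\nu,s,y)$.

Let $P(\nu,t,x)$ denote the problem of minimizing
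\[
g(\nu,\xi(0))+\int_0^t\big(L(\xi,-\dot\xi)+f(m_\nu(s),\xi)\big)\,ds\qquad\text{subject to }\xi(t)=x.
\]
Solutions exist by the direct method. By the Euler--Lagrange equation and the transversality condition, each solution is the restriction of some $\xi_\nu(\cdot,y)$, and we call $y$ its \emph{destination}. If $(\nu_n,t_n,x_n)\to(\nu,t,x)$, then limits of solutions of $P(\nu_n,t_n,x_n)$ solve $P(\nu,t,x)$. Indeed, a competitor for the limit problem can be truncated or extended by a constant, and then translated, to become a competitor for $P(\nu_n,t_n,x_n)$.

The same optimality conditions and uniqueness for \eqref{eq:char} show that an equilibrium with horizon $t$ and final distribution $\nu$ is the image of $\nu$ under $y\mapsto\xi_\nu(\cdot,y)$. In particular it is determined by $t$ and $\nu$, its initial measure is $m_\nu(t)$, and its players solve $P(\nu,t,\cdot)$. By passing to limits, the curve $\xi_\nu(\cdot,y)$ is optimal for every $y\in\supp\nu$.

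\begin{proof}[Proof of Theorem \ref{thm:selection}]
Since velocities are bounded, setting $\sigma(0,m)=m$ extends $\sigma$ continuously to $T=0$. Fix an equilibrium with horizon $T\le T^*$ and final distribution $\nu$. Let $K=\supp\nu$, which we also view as a periodic subset of $\R^d$. The set
\[
\mathcal I=\{t\in[0,T]:\sigma(t,m_\nu(t))=\nu\}
\]
is closed and contains $0$. We need to prove that $T\in\mathcal I$. Suppose instead that $\tau=\max\mathcal I<T$.

\emph{Step 1: for $y\in K$, the curve $\xi_\nu(\cdot,y)$ is the only solution of $P(\nu,\tau,\xi_\nu(\tau,y))$, and $D_y\xi_\nu(\tau,y)$ is invertible.} This is the classical argument of Jacobi; compare \cite[Chapter 6]{CS}. Any solution, continued by $\xi_\nu(\cdot,y)$ on $[\tau,T]$, is optimal for the horizon $T$. It therefore solves Hamilton's equations on $[0,T]$. As it agrees with $\xi_\nu(\cdot,y)$ on $[\tau,T]$, it does so everywhere.

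Next suppose that $D_y\xi_\nu(\tau,y)w=0$. The second variation $Q$ of the cost at $\xi_\nu(\cdot,y)$, for the horizon $T$, is nonnegative on Lipschitz curves vanishing at $T$. Let $\zeta=D_y\xi_\nu(\cdot,y)w$ on $[0,\tau]$ and $\zeta=0$ on $[\tau,T]$. Integration by parts gives $Q(\zeta)=0$. So $\zeta$ minimizes $Q$ and solves the linearized Hamiltonian system on all of $[0,T]$. Since it vanishes on $[\tau,T]$, we get $w=\zeta(0)=0$.

\emph{Step 2: nearby best responses.} For $y\in K$ put
\[
\Psi_{\nu',t,y}(z)=D_y\xi_\nu(\tau,y)^{-1}\xi_{\nu'}(t,y+z).
\]
Choose $r>0$ and a compact neighborhood $\mathcal N$ of $(\nu,\tau)$ in $\sP(\T^d)\times[0,T]$ such that
\begin{equation}\label{eq:fifth}
|D\Psi_{\nu',t,y}(z)-I|\le\tfrac15\qquad\text{for }(\nu',t)\in\mathcal N,\ y\in K,\ |z|\le r.
\end{equation}
After shrinking $\mathcal N$, there is $\delta\in(0,r]$ with the following property: for $(\nu',t)\in\mathcal N$, $y\in K$ and $|z|\le\delta$, every solution of $P(\nu',t,\xi_\nu(t,y+z))$ has a destination $y+z'$ with $|z'|\le r$. Otherwise a limit of solutions would contradict the uniqueness in Step 1.

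The destination satisfies
\begin{equation}\label{eq:dest}
\Psi_{\nu',t,y}(z')=\Psi_{\nu,t,y}(z).
\end{equation}
By \eqref{eq:fifth} it is unique and depends continuously on the data. Write $z'=z+R(\nu',t,y,z)$, so that $R$ is continuous, periodic in $y$, and zero when $\nu'=\nu$. For two points $z_1,z_2$, with corresponding values $z_i'$ and $R_i$, \eqref{eq:fifth} and \eqref{eq:dest} give
\[
|R_1-R_2|\le\tfrac15\big(|z_1'-z_2'|+|z_1-z_2|\big)\le\tfrac15|R_1-R_2|+\tfrac25|z_1-z_2|.
\]
Hence $R$ is $\frac12$-Lipschitz in $z$.

\emph{Step 3: invariance of domain.} Let $E$ be the Banach space of continuous periodic maps $h:K\to\R^d$. For $t\ge0$ near $\tau$ and $h$ near $0$, let $\mu_{t,h}$ be the image of $\nu$ under $y\mapsto\xi_\nu(t,y+h(y))$, and let $\nu_{t,h}=\sigma(t,\mu_{t,h})$. This measure is continuous in $(t,h)$, and $\nu_{\tau,0}=\nu$. So $(\nu_{t,h},t)\in\mathcal N$ near $(\tau,0)$, and there we can define
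\[
\Theta_t(h)(y)=h(y)+R\big(\nu_{t,h},t,y,h(y)\big).
\]
In the selected equilibrium, the players starting at $\xi_\nu(t,y+h(y))$ must go to $y+\Theta_t(h)(y)$, by Step 2. Therefore
\begin{equation}\label{eq:push}
\nu_{t,h}=(\mathrm{id}+\Theta_t(h))\sharp\nu.
\end{equation}
Thus $\Theta_t(h)$ determines $\nu_{t,h}$, and then it determines $h$ through \eqref{eq:dest}. The map $(t,h)\mapsto(t,\Theta_{|t|}(h))$ is consequently continuous and injective on a small ball about $(\tau,0)$ in $\R\times E$, and it fixes that point. The absolute value is needed only when $\tau=0$.

Write this map as $\mathrm{id}+S$. The function $R$ is uniformly continuous, it is $\frac12$-Lipschitz in $z$, and $\mathcal N$ is compact. Given $\varepsilon>0$, we can therefore split any set of diameter $D$ into finitely many pieces, according to the value of $(\nu_{|t|,h},|t|)$, whose images under $S$ have diameter at most $D/2+\varepsilon$. So $\alpha(S(A))\le\frac12\alpha(A)$, and the image of $\mathrm{id}+S$ is open.

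It follows that $\Theta_t(h)=0$ for some $t\in(\tau,T]$ and some $h$. By \eqref{eq:push}, the equilibrium selected at $(t,\mu_{t,h})$ has final distribution $\nu$. Its initial measure $\mu_{t,h}$ is then $m_\nu(t)$. Hence $t\in\mathcal I$, contradicting the definition of $\tau$.
\end{proof}

\begin{corollary}
Let Assumption \ref{as:torus} hold, and let $f$ and $g$ be linear derivatives of continuous functions $F$ and $G$. If the potential \eqref{cJ} has a unique minimizer for every $T\in(0,T^*]$ and every $m_0$, then the Nash equilibrium is unique for all these data.
\end{corollary}

\begin{proof}
Minimizers are equilibria by \cite[Theorem 2.4]{Gr}, so it suffices to show that their final distributions depend continuously on the data. Let $(T_n,m_n)\to(T,m)$ with $T>0$, and suppose that the final distributions converge to $\nu$ along a subsequence. By continuity of the solutions of \eqref{eq:char}, the image $\eta$ of $\nu$ under $y\mapsto\xi_\nu(\cdot,y)$ has initial measure $m$, and $\cJ(\eta)$ is the limit of the minimum values. The minimum value is upper semicontinuous in $(T,m)$, as one sees by translating and reparametrizing the curves of a minimizer. Hence $\eta$ is the unique minimizer for $(T,m)$. This identifies $\nu$, and continuity follows from compactness of $\sP(\T^d)$.
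\end{proof}

\section{Conclusion}

For the reduced game under Assumptions \ref{as:basic} and \ref{as:hess}, both of our questions have a complete answer. The potential discards no equilibrium exactly when $G$ is spread convex, and if it ever discards one, then it has two minimizers for some initial measure and some horizon that is no longer. Lasry--Lions and displacement monotonicity correspond to two choices of noise in a single condition.

The answer to the second question extends to smooth games on the torus with running couplings. We have not extended the answer to the first. Our proof uses that the quadratic cost sees a spread only through its conditional mean and its second moment. We do not know what replaces spread convexity for other Lagrangians, for running couplings, or in the presence of idiosyncratic noise.

\end{document}
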